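# Globally Stable Model-Free Digital Passivity-based Control with Slow Jittered Clocks: Almost Sure Convergence and a Deterministic Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog damping injection globally stabilizes a detectable passive plant without using its model. We prove a digital counterpart for the true sampled-data loop, at an arbitrarily slow sampling rate. The plant is any shifted passive, zero-state detectable nonlinear system with a positive definite, proper storage function and an output that grows at most linearly with the storage. The sampling intervals are independent and identically distributed, with a density of bounded variation on a compact interval away from zero, so an arbitrarily small uniform jitter is enough. The controller knows the equilibrium input, and it measures the passive output and its integral, without noise or delay, at the sampling instants. A single controller, which depends only on the clock, renders the equilibrium of all these plants stable and gives almost sure convergence from every initial state. If the storage has a nondegenerate minimum and the linearization is detectable, then almost surely the gain changes finitely many times and convergence is exponential. Randomness cannot be dispensed with: one smooth plant in this class defeats every deterministic controller that has the same measurements, bounded inputs and a positive minimum sampling interval. The results apply to averaged power converters with nonlinear inductors and capacitors.

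## 1. Introduction

Passivity-based control (PBC) asks very little of the designer. Once a passive output has been found, feeding it back gives global asymptotic stability under a detectability condition, whatever the order and the nonlinearities of the plant [2]. This fact underlies the PID-PBC of power converters and other physical systems [3,4].

For digital implementation, Moreschini, He, Ortega, Lu and Li [1] discretize both the converter and the PID with the implicit midpoint rule, and prove global stability of the resulting discrete-time (DT) loop. Their theorem concerns the discretized plant, and their controller needs the model and the full state. They close by proposing to design a sampled-data PBC that uses only output measurements and does not discretize the plant. We study this problem for damping injection in general passive systems. There are three difficulties.

**(D1)** A passive output of the sampled plant depends on the input that is about to be applied. It cannot be computed without a model.

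**(D2)** The hold shifts the phase of the feedback. A law that extracts energy at one frequency may inject it at another, or not see the oscillation at all. The frequencies of a nonlinear plant may grow without bound with its energy, so fast sampling does not remove this problem globally.

**(D3)** The plant is unknown, so no gain can be declared small in advance.

Earlier work avoids these difficulties by assuming more.

- Model-based designs redefine the passive output of an exact or approximate DT model [1,5,6]. See [7] for a general framework.
- Designs based on approximate models give semiglobal practical stability under fast sampling [8]. Global results are available for structured classes of plants with state feedback [9,10].
- The passivity lost through sampling can be quantified and compensated by an excess of passivity, such as physical damping [11,12].
- Random sampling has been studied for given linear and Lur'e systems [13,14], and [13] already observes that jitter can stabilize.

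To the best of our knowledge, no earlier result gives global convergence for unknown nonlinear passive plants, possibly lossless, with a prescribed lower bound on the sampling intervals. Under the assumptions of Section 2, our contributions are the following.

**C1** For every jittered clock we give a first-order DT filter that, followed by the hold, is strictly passive in the mean at *every* frequency.

**C2** We combine this filter with a rule that reduces its gain. The same controller then stabilizes every detectable passive plant with proper storage and the stated growth bound, with almost sure global convergence.

**C3** If the storage is nondegenerate and the linearization is detectable, then almost surely the gain settles at a positive value and convergence is exponential.

**C4** No deterministic controller with the same measurements, bounded inputs and a minimum sampling interval can give this global convergence, even if it knows the plant.

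Several ingredients are borrowed. The removal of aliasing by additive random sampling is due to Shapiro and Silverman [15]. Exact energy accounting through the integrated output comes from [16], and its on-line monitoring from [17]. Changing the gain when a test fails is the method of switching adaptive control [18,19]. Leaky integrators are used in PID-PBC in [20]. The new ingredient is the filter of **C1**, together with the proof that it extracts energy from every undamped motion of a detectable nonlinear plant.

Section 2 describes the plant and the clock. Sections 3 and 4 present the filter and the controller. The main result is in Section 5 and its converse in Section 6. Section 7 treats power converters, and Section 8 concludes.

**Notation.** $|\cdot|$ is the Euclidean norm, $\mathbb E$ and $\mathbb P$ denote expectation and probability, and "a.s." means almost surely. The imaginary unit is $\mathrm i$. Except in Section 7, $x,u,y$ are deviations from the desired equilibrium values $x^\star,u^\star,y^\star$, so passivity means shifted passivity. Initial states are deterministic.

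## 2. Preliminaries

### 2.1 Passive plant models

Consider
$$\dot x=F(x,u),\qquad y=h(x),\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R^m, \tag{1}$$
with $F$ locally Lipschitz, $h$ continuous, $F(0,0)=0$ and $h(0)=0$. We write $\Phi_t$ for the *free flow*, that is, the flow for $u=0$.

**Assumption 1 (passivity).** There is a continuous, positive definite, proper function $H$ such that, for all piecewise constant inputs and all $s\le t$,
$$H(x(t))-H(x(s))\le\int_s^t u^\top y\,dt'. \tag{2}$$

**Assumption 2 (detectability).** If $h(\Phi_tx)=0$ for all $t\ge0$, then $\Phi_tx\to0$.

**Assumption 3 (growth).** $|h(x)|\le c\,(1+H(x))$ for some unknown constant $c$.

The first two are the hypotheses of the analog theorem [2]. The third excludes finite escape while the input is held. Indeed, if $|u|\le\bar u$ on $[s,t]$, then (2) and Gronwall's inequality give
$$1+H(x(t))\le\big(1+H(x(s))\big)e^{c\bar u(t-s)}. \tag{3}$$

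The next assumption is used only for exponential convergence.

**Assumption 4 (nondegeneracy).** Near the origin, $F(\cdot,0)$ and $h$ are $C^1$ and $H$ is $C^2$. Moreover $Q:=\nabla^2H(0)>0$, and the pair $(\mathcal C,A):=\big(\frac{\partial h}{\partial x}(0),\frac{\partial F}{\partial x}(0,0)\big)$ is detectable.

### 2.2 Jittered clocks

Let $t_0=0$ and $t_{k+1}=t_k+\tau_k$. We call the clock *jittered* if the $\tau_k$ are independent and have a common density of bounded variation, supported in $[\delta,\bar\delta]$ with $0<\delta<\bar\delta$. An example is the uniform law on $[\delta,\delta+\eta]$, with $\delta$ as large and $\eta>0$ as small as desired.

The input is held, $u(t)=u_k$ on $[t_k,t_{k+1})$. At time $t_{k+1}$ the controller receives
$$y(t_{k+1})\qquad\text{and}\qquad p_k:=\int_{t_k}^{t_{k+1}}y\,dt .$$
If $y$ is a velocity, $p_k$ is a position increment. If $y$ is a current, $p_k$ is a charge. The energy supplied during the interval is exactly $u_k^\top p_k$.

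Define
$$\varphi(\omega):=\mathbb E\,e^{\mathrm i\omega\tau_0},\qquad \sigma(\omega):=\mathbb E\int_0^{\tau_0}e^{\mathrm i\omega t}dt,$$
$$c_\tau:=\sup_\omega|\omega\varphi(\omega)|,\qquad d_\tau:=\inf_{\omega\ge\pi/\bar\delta}\big(1-\operatorname{Re}\varphi(\omega)\big).$$
Integration by parts bounds $c_\tau$ by the total variation of the density. Also $d_\tau>0$, because $\operatorname{Re}\varphi$ is continuous, is less than one for $\omega\ne0$, and vanishes at infinity.

## 3. Passivity in the Mean of the DT Filter

The filter is
$$w_{k+1}=\rho\,w_k+e_{k+1},\qquad e_{k+1}:=2\bar\delta\,y(t_{k+1})-p_k, \tag{4}$$
where $\rho\in(0,1)$ is close enough to one that
$$\rho\,d_\tau^3>3\bar\delta c_\tau(1-\rho). \tag{5}$$
For the uniform law on $[\delta,2\delta]$ we have $3\bar\delta c_\tau\le12$ and $d_\tau>0.43$, so $\rho=0.995$ works for every $\delta$.

For small jitter, $e_{k+1}/\bar\delta$ is close to twice the latest sample minus the latest average. This extrapolates $y$ linearly to the middle of the next interval. Thus (4) is a leaky integrator driven by a model-free substitute for the midpoint output of [1].

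The feedback $u_k=-\varepsilon w_k$ extracts the energy $\varepsilon w_k^\top p_k$. As we shall see, the mean of $w_k^\top p_k$ at frequency $\omega$ is
$$\Pi(\omega):=\operatorname{Re}\frac{(2\bar\delta-\sigma)\,\sigma}{1-\rho\varphi}.$$

**Proposition 3.1.** *For a jittered clock and $\rho$ satisfying (5), $\Pi(\omega)>0$ for all real $\omega$.*

*Proof.* The function $\Pi$ is even. Since $\sigma(0)=\mathbb E\tau_0\in(0,\bar\delta]$, we have $\Pi(0)>0$. For $\omega>0$ we have $\sigma=\mathrm i(1-\varphi)/\omega$, and hence
$$\operatorname{Re}\sigma=\frac{\operatorname{Im}\varphi}{\omega},\qquad \operatorname{Im}\sigma=\frac{1-\operatorname{Re}\varphi}{\omega},\qquad \sigma(1-\rho\bar\varphi)=(1-\rho)\sigma+\mathrm i\rho\frac{|1-\varphi|^2}{\omega}.$$
Multiplying the last identity by $2\bar\delta-\sigma$ and taking real parts,
$$|1-\rho\varphi|^2\,\Pi=(1-\rho)\big[(2\bar\delta-\operatorname{Re}\sigma)\operatorname{Re}\sigma+(\operatorname{Im}\sigma)^2\big]+\rho\,\frac{|1-\varphi|^2(1-\operatorname{Re}\varphi)}{\omega^2}.$$
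Therefore
$$\omega^2|1-\rho\varphi|^2\,\Pi\ \ge\ \rho(1-\operatorname{Re}\varphi)^3+(1-\rho)(2\bar\delta-\operatorname{Re}\sigma)\,\omega\operatorname{Im}\varphi .$$
The first term is positive, and $\bar\delta\le2\bar\delta-\operatorname{Re}\sigma\le3\bar\delta$. If $\omega\le\pi/\bar\delta$, then $\operatorname{Im}\varphi=\mathbb E\sin\omega\tau_0\ge0$, so the second term is nonnegative. If $\omega\ge\pi/\bar\delta$, the right side is at least $\rho d_\tau^3-3\bar\delta c_\tau(1-\rho)>0$. ∎

**Remark 1.** The mechanism is visible at $\rho=1$ and $\omega\neq0$. The term $-p_k$ then makes the input a *negative* spring acting on $\int y$. The lag of the hold turns it into a damper, with contribution $(1-\operatorname{Re}\varphi)/\omega^2>0$. The point samples form a stronger positive spring, with contribution $\operatorname{Re}(2\bar\delta\,\mathrm i/\omega)=0$. They correct the sign at zero frequency at no cost in the mean.

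We now pass from frequencies to nonlinear motions. Run (4) along the free solution $\Phi_tx$, starting from $w_0=w$, and define the random variable
$$X_N(x,w):=\sum_{k=0}^{N-1}w_k^\top p_k .$$

**Proposition 3.2.** *Let the clock be jittered, and let (5) and Assumption 2 hold. Let $\Omega$ be nonempty, compact and forward invariant for the free flow, with $0\notin\Omega$. Then, for every $W\ge0$,*
$$\liminf_{N\to\infty}\ \frac1N\min_{x\in\Omega,\ |w|\le W}\mathbb E\,X_N(x,w)>0 .$$

*Proof.* Let $(x_N,w^N)$ attain the minimum. Let $\mu_N$ be the average over $k=0,\dots,N-1$ of the laws of $\Phi_{t_k}x_N$. Take a subsequence that realizes the lower limit and along which $\mu_N$ converges weakly to a probability measure $\mu$ on $\Omega$.

*Step 1: the limit.* For $l\ge0$ let $G_l(x):=\mathbb E[e_1^\top p_{1+l}]$, computed along the free solution from $x$. These functions are continuous and uniformly bounded on $\Omega$. Since $w_k=\rho^kw_0+\sum_{l<k}\rho^le_{k-l}$, independence of the intervals gives
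$$\mathbb E[w_k^\top p_k]=O(\rho^k)+\sum_{l<k}\rho^l\,\mathbb E\,G_l(\Phi_{t_{k-l-1}}x_N).$$
Summing over $k<N$ yields $\mathbb EX_N=N\sum_{l\geq0}\rho^l\int G_l\,d\mu_N+O(1)$. The lower limit therefore equals $\sum_l\rho^l\int G_l\,d\mu$.

*Step 2: $\mu$ is invariant under the flow.* By construction, $\int\mathbb E\,\psi(\Phi_{\tau_0}x)\,d\mu=\int\psi\,d\mu$ for every continuous $\psi$. Hence $a(t):=\int\psi\circ\Phi_t\,d\mu$ satisfies $a(t)=\mathbb E\,a(t+\tau_0)$ for $t\ge0$. Since $\tau_0\ge\delta$, this equation extends $a$ recursively to a bounded continuous solution on $\mathbb R$. The Choquet–Deny theorem states that such a solution is constant when the law of $\tau_0$ is non-arithmetic [21, Ch. XI]. So $\mu$ is invariant under every $\Phi_t$.

*Step 3: spectral decomposition.* By invariance, $\int h(\Phi_tx)^\top h(\Phi_sx)\,d\mu$ is a continuous positive definite function of $t-s$. By Bochner's theorem it equals $\int\cos\omega(t-s)\,\mathsf S(d\omega)$ for a finite nonnegative measure $\mathsf S$.

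This measure is not zero. Otherwise $h$ would vanish on the support of $\mu$, which is forward invariant, and Assumption 2 would give $0\in\Omega$.

The time from $t_1$ to $t_{1+l}$ is a sum of $l$ intervals, independent of $\tau_0$ and $\tau_{1+l}$. Thus
$$\int\mathbb E[y(t_1)^\top p_{1+l}]\,d\mu=\int\operatorname{Re}(\varphi^l\sigma)\,d\mathsf S,\qquad \int\mathbb E[p_0^\top p_{1+l}]\,d\mu=\int\operatorname{Re}(\varphi^l\sigma^2)\,d\mathsf S .$$
Summing the geometric series gives $\sum_l\rho^l\int G_l\,d\mu=\int\Pi\,d\mathsf S$, which is positive by Proposition 3.1. ∎

## 4. The Digital PBC and Its Energy Balance

Section 3 deals with (D1) and (D2) in the limit of zero gain. To deal with (D3), the controller works in stages $j=0,1,2,\dots$ of decreasing gain.

Fix any positive numbers $K,b_0,b_1$, and put
$$\gamma_j:=2^{-j},\qquad\varepsilon_j:=K\gamma_j^3 .$$
At the start of each stage, the index $k$ is reset to zero and $w_0=0$, $s_0=0$. During stage $j$ the controller runs (4) together with
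$$u_k=-\varepsilon_j w_k,\qquad s_{k+1}=\max\{0,\ s_k+u_k^\top p_k\}. \tag{6}$$
Thus $s_k=\max_{0\le i\le k}\sum_{l=i}^{k-1}u_l^\top p_l$ is the largest energy supplied over a window of the stage that ends at $t_k$.

Stage $0$ ends at the first $k$ with $w_k\ne0$, so $u=0$ throughout it. At that moment the controller stores
$$b:=\min\{b_0,\ b_1|w_k|\}>0 .$$
Stage $j\ge1$ ends at the first $k$ at which
$$s_k>\gamma_jb\qquad\text{or}\qquad |w_k|>\frac b{\gamma_j}\,e^{-\gamma_j^4k}. \tag{7}$$
We call these the *energy test* and the *decay test*. They are checked before $u_k$ is applied, and the next stage starts at the same instant. Apart from the equilibrium offsets, the controller contains no data of the plant.

**Proposition 4.1.** *Let Assumptions 1 and 3 hold, and put $c_0:=1+cK\bar\delta$. For every realization of the clock, the closed-loop solution exists for all $t\geq0$ and satisfies $|u(t)|\le Kb_0$. The storage does not increase during stage $0$. If $t'$ is a sampling instant of a stage $j\ge1$, then*
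$$1+H(x(t))\le\big(1+H(x(t'))\big)\,e^{2c_0b\gamma_j}\qquad\text{for all }t\ge t'. \tag{8}$$

*Proof.* The claim on stage $0$ follows from (2). Let $t_k\ge t'$ be an instant of stage $j$ at which neither inequality in (7) holds. Then $H(x(t_k))\le H(x(t'))+\gamma_jb$ by (2), and $|u_k|\le K\gamma_j^2b$.

By (3), on $[t_k,t_{k+1}]$ the quantity $1+H$ is at most $(1+H(x(t')))e^{c_0b\gamma_j}$. This covers the rest of stage $j$, including its last interval. Repeating the argument for the later stages and using $\sum_{l\ge j}\gamma_l=2\gamma_j$ gives (8). Since $H$ is proper, the solution is bounded. ∎

## 5. Closed-Loop Stability

We can now state the main result.

**Proposition 5.1.** *Fix a jittered clock, $\rho$ satisfying (5), and any $K,b_0,b_1>0$. Let (1) be any plant that satisfies Assumptions 1–3, in closed loop with the controller (4), (6), (7).*

**(i)** *For every realization of the clock, the state is bounded and $|u|\le Kb_0$. Moreover, $\sup_t|x(t)|\to0$ as $x(0)\to0$, uniformly over the realizations.*

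**(ii)** *For every initial state, $\lim_{t\to\infty}x(t)=0$ a.s.*

*Proof.* **(i)** If stage $0$ never ends, $H$ does not increase. Otherwise Proposition 4.1 gives
$$1+H(x(t))\le\big(1+H(x(0))\big)e^{c_0b},\qquad b\le3\bar\delta b_1\max\{|h(x)|:H(x)\le H(x(0))\}.$$
The bound on $b$ tends to zero with $x(0)$, which proves the claim.

**(ii)** *Step 1: $u\to0$ and $H(x(t))$ converges.* If there is a last stage, $w_k$ and $u_k$ decay exponentially by the decay test, or vanish if that stage is stage $0$. Then $u^\top y$ is integrable, and $H$ converges by (2).

If there are infinitely many stages, then $|u|\le K\gamma_j^2b\to0$. By (8), the upper limit of $H(x(t))$ is at most its lower limit over the sampling instants. By (3), the latter is at most its lower limit over all times. So $H$ converges in this case too.

Call the limit $H_\infty$. Fix rationals $0<a_1<a_2$. It suffices to show that the event $\mathcal E:=\{a_1<H_\infty<a_2\}$ has probability zero. The set
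$$\Omega:=\{x:\ a_1\le H(\Phi_tx)\le a_2\ \text{ for all }t\ge0\}$$
is compact and forward invariant, and it excludes the origin. Since $u\to0$, every cluster point $\bar x$ of $x(t)$ satisfies $H(\Phi_t\bar x)=H_\infty$ for all $t\geq 0$. Hence $x(t)$ approaches $\Omega$ on $\mathcal E$. We may assume that $\Omega$ is nonempty.

*Step 2: blocks.* Let $Y:=\max\{|h(x)|:H(x)\le a_2\}$ and $W:=1+3\bar\delta Y/(1-\rho)$. Then $|w_k|\le W$ in any stage throughout which $H\le a_2$. By Proposition 3.2 and continuity, there are an integer $N$ and a compact neighborhood $\Omega'$ of $\Omega$ such that
$$\mathbb EX_N\ge3\quad\text{on }\ \mathcal D:=\Omega'\times\{|w|\le W\}.$$

Divide each stage into blocks of $N$ intervals, and let $S_i$ be the actual sum of $w_k^\top p_k$ over block $i$. By continuous dependence on the input, there is $\bar u>0$ with the following property. If a completed block starts at $(x,w)\in\mathcal D$ and $|u|\le\bar u$ throughout it, then $S_i\ge X_N(x,w)-1$, where both sides use the same sampling intervals. Call such a block *regular*.

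Fix $j$. If stage $j$ is running at the start of its block $i$, with $(x,w)\in\mathcal D$, let $X^{(i)}:=X_N(x,w)$, evaluated with the next $N$ intervals. Otherwise let $X^{(i)}:=3$. Block starts are stopping times, so the conditional mean of $X^{(i)}$ given the past is at least $3$. Let $M_\ell$ be the sum over $i<\ell$ of $X^{(i)}$ minus its conditional mean. This is a martingale, and its increments are bounded independently of $j$. If the blocks $l,\dots,\ell-1$ are regular, then
$$\sum_{i=l}^{\ell-1}S_i\ \ge\ 2(\ell-l)+M_\ell-M_l. \tag{9}$$

*Step 3: finitely many stages.* On $\mathcal E$, all late blocks of the last stage are regular. By the martingale strong law, a.s. $M_\ell/\ell\to0$ for every $j$. So (9) shows that the averages of $S_i$ have lower limit at least $2$. But $w_k\to0$ and $p_k$ is bounded, so $S_i\to0$. This is a contradiction.

*Step 4: infinitely many stages.* Let $\ell_j:=\lceil a_2/\varepsilon_j\rceil=O(\gamma_j^{-3})$. Kolmogorov's maximal inequality, applied to the martingale of stage $j$, gives
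$$\mathbb P\Big(\max_{\ell\le\ell_j}|M_\ell|>\gamma_j^{-7/4}\Big)=O\big(\ell_j\gamma_j^{7/2}\big)=O\big(\gamma_j^{1/2}\big).$$
By the Borel–Cantelli lemma, a.s. this maximum is at most $\gamma_j^{-7/4}$ for all large $j$.

On $\mathcal E$, and for large $j$, we have $H\le a_2$ throughout stage $j$, and all its completed blocks are regular. Consider any instant $k\le N\ell_j$ reached by this stage. A window ending at $k$ consists of whole blocks and at most two partial ones. So (9) gives
$$s_k\le\varepsilon_j\big(2\gamma_j^{-7/4}+2NW\bar\delta Y\big)=O\big(\gamma_j^{5/4}\big)<\gamma_jb .$$
Also $\gamma_j^4k=O(\gamma_j)$, so the threshold of the decay test exceeds $W$. Neither test ends the stage, which therefore completes $\ell_j$ blocks.

By (2) and (9), $H$ decreases over these blocks by at least
$$\varepsilon_j\big(2\ell_j-\gamma_j^{-7/4}\big)\ \ge\ 2a_2-K\gamma_j^{5/4}\ >\ a_2 .$$
This is impossible, since $0\le H\le a_2$. Hence $\mathbb P(\mathcal E)=0$. ∎

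Proposition 5.1 allows the gain to tend to zero. For nondegenerate plants this does not happen.

**Proposition 5.2.** *In the setting of Proposition 5.1, let Assumption 4 hold as well. Then, for every initial state, a.s. there are finitely many stages and $|x(t)|\le\kappa e^{-\lambda t}$ for some random constants $\kappa,\lambda>0$.*

*Proof.* *Step 1: a quadratic inequality.* Let $H^\circ(x):=\frac12x^\top Qx$. Inequality (2) with $u=0$ gives $QA+A^\top Q\le0$. So $H^\circ$ does not increase along $\dot x=Ax$. The states from which it stays constant form a subspace $\mathcal M$. By analyticity in $t$, $\mathcal M$ is the kernel of the nonnegative quadratic form $H^\circ(x)-\mathbb EH^\circ(e^{At_N}x)$, for every $N\geq1$.

Run the filter along $y=\mathcal Ce^{At}x$ from $\zeta=(x,w)$, and put
$$Z^\circ(\zeta):=-X_N(x,w)+\Lambda\big[H^\circ(e^{At_N}x)-H^\circ(x)\big]+|w_N|^2-|w|^2 .$$
There is a constant $L$, independent of $N$, such that $|w_k-\rho^kw|\le L|x|$ and $\sum_k\rho^k|p_k|\le L|x|$.

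If $\mathcal M\ne\{0\}$, apply Proposition 3.2 to the linear system, with $\Omega=\mathcal M\cap\{H^\circ=1\}$. By homogeneity we can choose $N$ such that $\rho^{2N}\le\frac14$ and $\mathbb EX_N(x,0)\ge(3L^2+1)|x|^2$ on $\mathcal M$. The latter is trivial if $\mathcal M=\{0\}$. For $x\in\mathcal M$ we obtain
$$\mathbb EZ^\circ\le-(3L^2+1)|x|^2+L|x||w|+2L^2|x|^2-\tfrac12|w|^2\le-|x|^2-\tfrac14|w|^2 .$$
By Finsler's lemma, the quadratic form $\mathbb EZ^\circ$ is negative definite on $\mathbb R^{n+m}$ for $\Lambda>0$ large enough. Fix such $N$ and $\Lambda$.

For a block of the nonlinear plant, define
$$Z:=-S+\Lambda\,\Delta H+\Delta|w|^2,$$
where $S$ is the sum of $w_k^\top p_k$ and $\Delta$ is the increment over the block. Suppose that $u_k=-\varepsilon w_k$, $\varepsilon\le\bar\varepsilon$ and $|\zeta|\le r$. Then $|Z-Z^\circ|\le o(1)|\zeta|^2$ as $(r,\bar\varepsilon)\to0$, uniformly in the sampling intervals. So for small $r$ and $\bar\varepsilon$ there are $c_1,c_2>0$ with
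$$\mathbb EZ\le-c_1|\zeta|^2,\qquad|Z|\le c_2|\zeta|^2. \tag{10}$$

*Step 2: there are finitely many stages.* Consider a stage with $\varepsilon=\varepsilon_j\le\bar\varepsilon$, and write $\gamma=\gamma_j$. Continue it with the tests disabled. Let $\zeta_i$ be the state at the start of block $i$, and stop at the first index $\iota$ with $|\zeta_\iota|>r$.

Put $V:=(1+\varepsilon\Lambda)H+\varepsilon|w|^2$. Passivity gives $\Delta H\le-\varepsilon S$, and hence $\Delta V\le\varepsilon Z$. By (10), for $i<\iota$,
$$\mathbb E[V_{i+1}-V_i\mid\text{past}]\le-c_1\varepsilon|\zeta_i|^2\le-c_3\varepsilon V_i ,$$
with $c_3>0$ independent of $j$. This has two consequences.

First, $\mathbb E\sum_{i<\iota}|\zeta_i|^2=O(\gamma^{-3})$. By (10), the stopped martingale $M$ formed from the centered $Z_i$ has variance $O(\gamma^{-3})$. So $\sup|M|\le\gamma^{-7/4}$, except with probability $O(\gamma^{1/2})$.

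Second, $e^{c_3\varepsilon i}V_i$, stopped at $\iota$, is a nonnegative supermartingale. So it is at most $1/\gamma$ for all $i<\iota$, except with probability $O(\gamma)$. Since $\varepsilon|\zeta_i|^2=O(V_i)$, this gives
$$|w_k|\le c_4\gamma^{-2}e^{-c_5\gamma^3k}\quad\text{throughout the blocks }i<\iota, \tag{11}$$
with $c_4,c_5>0$ independent of $j$. By the Borel–Cantelli lemma, a.s. both bounds hold for all large $j$.

Suppose there are infinitely many stages. Since $x(t)\to0$ a.s., we have $|(x,w)|\le r$ throughout stage $j$ for large $j$. Over consecutive whole blocks, the definition of $Z$ and (10) give
$$-\sum S_i\le\sum Z_i+O(1)\le2\gamma^{-7/4}+O(1).$$
Partial blocks add $O(1)$, so $s_k=O(\gamma^{5/4})<\gamma b$.

For $k\le\gamma^{-4}$, the threshold of the decay test is at least $b/(e\gamma)>r$. For $k\ge\gamma^{-4}$, it exceeds the right side of (11) when $\gamma$ is small. So stage $j$ never ends, a contradiction.

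*Step 3: the last stage.* Its gain need not be small, so we argue differently. Fix $j$. While stage $j$ runs, $w$ and $u$ are $O(\beta_i)$ in block $i$, where $\beta_i:=e^{-\gamma_j^4Ni}$. Fix a large $i_0$, and let $x_i$ be the plant state at the start of block $i$. Let $\mathcal A_i$ be the event that stage $j$ is still running at that time and $|x_l|\le r$ for $i_0\le l\le i$.

On $\mathcal A_{i+1}$ we have $Z=\Lambda\Delta H+O(\beta_i)$ for block $i$. Comparison with the linear free motion, and passivity, give respectively
$$\Lambda\Delta H\le Z^\circ(x_i,0)+o(1)|x_i|^2+O(\beta_i),\qquad\Delta H\le O(\beta_i),$$
where $o(1)\to0$ as $r\to0$. Combine these two bounds on $\Delta H$ with weights $\theta$ and $1-\theta$. Here $\theta\in(0,1)$ is fixed so small that $H(x)+\theta Z^\circ(x,0)/\Lambda\ge0$ for $|x|\le r$ and all sampling intervals. The resulting upper bound on $H(x_{i+1})$ is nonnegative, so it bounds $H(x_{i+1})\mathbf 1_{\mathcal A_{i+1}}$ on all of $\mathcal A_i$.

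Take expectations, reducing $r$ if necessary. For some $c_6\in(0,1)$,
$$\mathbb E\big[H(x_{i+1})\mathbf 1_{\mathcal A_{i+1}}\big]\le(1-c_6)\,\mathbb E\big[H(x_i)\mathbf 1_{\mathcal A_i}\big]+O(\beta_i).$$
These expectations decay geometrically. By Markov's inequality and the Borel–Cantelli lemma, so does $H(x_i)\mathbf 1_{\mathcal A_i}$, a.s.

By Step 2 and Proposition 5.1, a.s. there is a pair $(j,i_0)$ for which $\mathcal A_i$ holds for all $i\ge i_0$. Finally, $H$ is comparable to $|x|^2$ near the origin, $|x(t)|=O(|x_i|+\beta_i)$ within block $i$, and a block lasts at most $N\bar\delta$. The exponential bound follows. ∎

## 6. Failure of Deterministic Clocks

A periodic clock fails on a lossless oscillator of the same period. One might hope that an aperiodic or self-triggered clock could replace the jitter. We show that it cannot.

A *deterministic digital controller* is any rule that, at $t_k$, selects $u_k$ and $t_{k+1}$ from the data $y(t_0),\dots,y(t_k),p_0,\dots,p_{k-1}$. We require only that $|u_k|\le\bar u$ and $t_{k+1}-t_k\ge\delta$, for some $\bar u<\infty$ and $\delta>0$ that may depend on the rule. It may be discontinuous, have unlimited memory and know the plant.

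**Proposition 6.1.** *There is a $C^\infty$ plant with $n=8$ and $m=1$, satisfying Assumptions 1–4, such that for every deterministic digital controller some closed-loop solution does not converge to the origin.*

*Proof.* *Step 1: the plant.* Smale's horseshoe [22] is a smooth diffeomorphism $T$ of the two-sphere with an invariant set $\Gamma_0\cup\Gamma_1$, where $\Gamma_0$ and $\Gamma_1$ are compact and disjoint. For every binary sequence $(a_i)_{i\geq0}$ there is a point $z$ with $T^iz\in\Gamma_{a_i}$ for all $i$.

The suspension of $T$ is the closed three-manifold of pairs $(z,s)$, $s\in[0,1]$, with $(z,1)$ identified with $(Tz,0)$. It carries the vector field $\partial/\partial s$. Let $\Sigma$ be the compact invariant set of pairs with $z\in\Gamma_0\cup\Gamma_1$. Define
$$q(z,s):=\chi_0(z)\,q_0(s)+\chi_1(z)\,q_1(s).$$
Here $\chi_a$ is smooth, equal to $1$ on $\Gamma_a$ and to $0$ on $\Gamma_{1-a}$. The functions $q_0$ and $q_1$ are nonzero smooth bumps, compactly supported in $(0,\frac12)$ and $(\frac12,1)$ respectively. Along an orbit in $\Sigma$, the function $q$ has one bump in every period. The itinerary of the orbit decides in which half of the period it occurs.

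Embed the suspension in the unit sphere of $\mathbb R^8$. Extend $q$ to a smooth function and $\partial/\partial s$ to a smooth vector field $\mathsf v$ on that sphere. Let $\psi$ be the derivative of $q$ along $\mathsf v$, and let $d\ge0$ be a smooth function that vanishes exactly on $\Sigma$.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Choose a smooth $\nu\ge1$ with $\nu=j$ on $[4^j,2\cdot4^j]$ for every $j\ge1$. In polar coordinates $x=r\vartheta$, the plant is
$$\dot\vartheta=\chi(r)\nu(r)\mathsf v(\vartheta),\qquad\dot r=-r\big[1-\chi(r)+d(\vartheta)\big]+r\chi(r)\psi(\vartheta)u,\qquad y=r^2\chi(r)\psi(\vartheta).$$
Near the origin it reads $\dot x=-x$, $y=0$. With $H=r^2/2$ we have $\dot H=uy-r^2(1-\chi+d)$. So Assumptions 1, 3 and 4 hold.

Suppose that a free solution with $y\equiv0$ does not tend to zero. Its limit set then contains an orbit with $\chi(r)=1$, $\vartheta\in\Sigma$ and $\psi\equiv0$. On this orbit $q$ is constant, which is impossible. So Assumption 2 holds.

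*Step 2: a hidden solution.* Let $(t_k,u_k)$ be the response of the controller to identically zero data. Choose $j$ with $1/j<\delta$ and $\bar u\max|q|/j<\ln\frac43$.

Each period $[i/j,(i+1)/j]$ contains at most one $t_k$. So one of its two open halves contains none. Let $a_i$ designate that half, and choose $z$ with itinerary $(a_i)$.

Start from $\vartheta(0)=(z,0)$ and $r(0)=r_0:=\frac32\,4^j$, and apply the inputs $u_k$. As long as $r\in[4^j,2\cdot4^j]$, the point $\vartheta$ moves in $\Sigma$ at speed $j$, and $q=\psi=0$ at every $t_k$. On a hold interval, $\frac d{dt}\ln r=u_k\dot q/j$. By induction on $k$,
$$r(t)=r_0\,e^{u_kq(\vartheta(t))/j}\quad\text{on }[t_k,t_{k+1}].$$
By the choice of $j$, the radius never leaves $[4^j,2\cdot4^j]$.

On the same interval, $y=r_0^2e^{2u_kq/j}\dot q/j$ is the time derivative of a function of $q$. Hence $p_k=0$, and also $y(t_k)=0$. The controller receives only zeros, so this is the closed-loop solution. It satisfies $|x(t_k)|=r_0$ for all $k$. ∎

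**Remark 2.** Fixing the realization of a jittered clock makes our controller deterministic. So the order of the quantifiers in Proposition 5.1 is the best possible: "for every initial state, a.s." cannot be replaced by "a.s., for every initial state".

## 7. Application to Power Converters

In this section $x$ and $u$ are the physical state and duty ratio. Consider the averaged model of [1], now with a possibly nonquadratic energy $\mathcal H$:
$$\dot x=\Big(J_0-R+\sum_{i=1}^mu_iJ_i\Big)\nabla\mathcal H(x)+\Big(G_0+\sum_{i=1}^mu_iG_i\Big)E, \tag{12}$$
where all matrices and $E$ are constant, $J_i=-J_i^\top$ and $R=R^\top\ge0$. Let $(x^\star,u^\star)$ be an equilibrium with $u^\star\in(0,1)^m$. Let $g^\star$ be the matrix with columns $J_i\nabla\mathcal H(x^\star)+G_iE$. Following [23], put
$$\tilde e:=\nabla\mathcal H(x)-\nabla\mathcal H(x^\star),\qquad y:=(g^\star)^\top\tilde e,$$
$$H(x):=\mathcal H(x)-\mathcal H(x^\star)-\nabla\mathcal H(x^\star)^\top(x-x^\star).$$

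**Corollary 7.1.** *Let $\mathcal H$ be $C^2$ and strongly convex, with $|\nabla\mathcal H|\le c(1+H)$ for some $c$. Assume that $R+g^\star(g^\star)^\top>0$. Let $u-u^\star$ be generated by the controller of Section 4, on any jittered clock, with $\rho$ satisfying (5) and $Kb_0\le\min_i\min\{u_i^\star,1-u_i^\star\}$. Then the duty ratios stay in $[0,1]$ and $x^\star$ is stable. From every initial state, a.s. the gain changes finitely many times and the solution of (12) converges exponentially to $x^\star$.*

*Proof.* Subtracting the equilibrium equation from (12) gives
$$\dot x=\Big(J_0-R+\sum_iu_iJ_i\Big)\tilde e+g^\star(u-u^\star).$$
Hence $\dot H=-\tilde e^\top R\tilde e+y^\top(u-u^\star)$, and Assumptions 1 and 3 hold.

If $y\equiv0$, then $\dot H=-\tilde e^\top[R+g^\star(g^\star)^\top]\tilde e$. By strong convexity this is negative definite in $x-x^\star$, so Assumption 2 holds. The same argument applies to the linearization and gives Assumption 4. The claims follow from Propositions 5.1 and 5.2. ∎

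The matrix inequality is equivalent to the damping injection condition of [1]. The hypotheses on $\mathcal H$ hold whenever each storage element has a strongly convex polynomial energy. This includes a saturating inductor with current $\phi/L+\alpha\phi^3$, $\alpha\ge0$.

For the Buck-Boost converter of [1], with load resistance $r$, we have $R=\operatorname{diag}(0,1/r)$ and $g^\star=(V_{\rm in}+v^\star,\,-i^\star)^\top$. So the matrix inequality holds, and
$$u^\star=\frac{v^\star}{V_{\rm in}+v^\star},\qquad y=(V_{\rm in}+v^\star)(i-i^\star)-i^\star(v-v^\star).$$
The controller needs $V_{\rm in}$ and the references $v^\star,i^\star$. As in [1], $i^\star$ depends on the load. The controller uses neither the inductor characteristic nor the capacitance, and it solves no implicit equation.

## 8. Concluding Remarks and Future Research

Under a growth bound on the output, the global, model-free guarantee of analog damping injection survives arbitrarily slow sampling, in the almost sure sense. It suffices to make the sampling intervals slightly random and to measure the passive output together with its integral. With these measurements, bounded inputs and a minimum sampling interval, no deterministic scheme provides the guarantee for the whole class.

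The result has limits.

- The equilibrium input must be known. The integrator in (4) leaks, so it does not find $u^\star$ as the integrator of a PID-PBC does.
- The final gain is selected by the controller and may be small. No decay rate uniform over the plants is claimed, and no simulations or experiments are reported.
- Measurements are exact and are used without delay. Persistent noise can keep triggering the decay test.
- The sampling intervals have a density, which a timer of finite resolution only approximates.

Two questions seem the most pressing. The first is to identify the plants for which true integral action can be added. The second is to design a noise-tolerant version of the tests (7).

## References

[1] A. Moreschini, W. He, R. Ortega, Y. Lu and T. Li, Globally stable discrete time PID passivity-based control of power converters: simulation and experimental results, arXiv:2508.18719, 2025.

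[2] C. I. Byrnes, A. Isidori and J. C. Willems, Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems, *IEEE Trans. Autom. Control*, 36, 1991.

[3] M. Hernandez-Gomez, R. Ortega, F. Lamnabhi-Lagarrigue and G. Escobar, Adaptive PI stabilization of switched power converters, *IEEE Trans. Control Syst. Technol.*, 18, 2010.

[4] R. Ortega, J. G. Romero, P. Borja and A. Donaire, *PID Passivity-Based Control of Nonlinear Systems with Applications*, Wiley, 2021.

[5] S. Monaco, D. Normand-Cyrot and F. Tiefensee, Sampled-data stabilization; a PBC approach, *IEEE Trans. Autom. Control*, 56, 2011.

[6] Y. Kawano, A. Moreschini and M. Cucuzzella, Krasovskii passivity for sampled-data stabilization and output consensus, arXiv:2306.09706, 2023.

[7] A. Moreschini, M. Bin, A. Astolfi and T. Parisini, A generalized passivity theory over abstract time domains, *IEEE Trans. Autom. Control*, 70, 2025.

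[8] D. Nešić, A. R. Teel and P. V. Kokotović, Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations, *Syst. Control Lett.*, 38, 1999.

[9] I. Karafyllis and C. Kravaris, Robust global stabilizability by means of sampled-data control with positive sampling rate, arXiv:0711.3072, 2007.

[10] I. Karafyllis and M. Krstic, Global stabilization of feedforward systems under perturbations in sampling schedule, arXiv:1104.3131, 2011.

[11] J. E. Colgate and G. G. Schenkel, Passivity of a class of sampled-data systems: application to haptic interfaces, *J. Robotic Systems*, 14, 1997.

[12] X. Xu, N. Ozay and V. Gupta, Passivity-based analysis of sampled and quantized control implementations, arXiv:1810.11950, 2018.

[13] H. J. Kushner and L. Tobias, On the stability of randomly sampled systems, *IEEE Trans. Autom. Control*, 14, 1969.

[14] D. Denardi Huff, M. Fiacchini and J. M. Gomes da Silva Jr., Necessary and sufficient convex condition for the stabilization of linear sampled-data systems under Poisson sampling process, *IEEE Control Syst. Lett.*, 6, 2022.

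[15] H. S. Shapiro and R. A. Silverman, Alias-free sampling of random noise, *J. Soc. Indust. Appl. Math.*, 8, 1960.

[16] S. Stramigioli, C. Secchi, A. J. van der Schaft and C. Fantuzzi, Sampled data systems passivity and discrete port-Hamiltonian systems, *IEEE Trans. Robotics*, 21, 2005.

[17] B. Hannaford and J.-H. Ryu, Time-domain passivity control of haptic interfaces, *IEEE Trans. Robot. Autom.*, 18, 2002.

[18] M. Fu and B. R. Barmish, Adaptive stabilization of linear systems via switching control, *IEEE Trans. Autom. Control*, 31, 1986.

[19] D. E. Miller and E. J. Davison, The self-tuning robust servomechanism problem, *IEEE Trans. Autom. Control*, 34, 1989.

[20] D. Zonetti, G. Bergna-Diaz, R. Ortega and N. Monshizadeh, PID passivity-based droop control of power converters: large-signal stability, robustness and performance, arXiv:2101.05047, 2021.

[21] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

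[22] S. Smale, Differentiable dynamical systems, *Bull. Amer. Math. Soc.*, 73, 1967.

[23] B. Jayawardhana, R. Ortega, E. García-Canseco and F. Castaños, Passivity of nonlinear incremental systems: application to PI stabilization of nonlinear RLC circuits, *Syst. Control Lett.*, 56, 2007.
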